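# Optimal windows for estimating a support curve from order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many estimators of a support curve at a point use only the order statistics of those responses whose covariate falls in a window, usually a strip around the point. We ask how accurate such an estimator can be, and whether a strip is the right window. The covariate is univariate, the curve has a Lipschitz derivative, and the density behaves like the power $\alpha>-1$ of the distance to the curve, with a relative remainder of power $\beta\le 1$. The window is any non-random Borel set, and may depend on the sample size and on the constants of the model. We show that a strip is rate optimal when $\alpha>0$, up to a logarithmic factor in one borderline case. When $\alpha\le 0$ it never is. The minimax rate for strips is then $n^{-1/(2+\alpha)}$, whereas the minimax rate over all windows is exactly $\{n(\log n)^{1+\alpha}\}^{-2/(4+3\alpha)}$. The latter is attained by a window resembling the marks of a ruler.

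*AMS subject classification.* Primary 62G05; secondary 62G30, 62G32, 62C20.

*Key words.* Boundary, Endpoint estimation, Frontier function, Hellinger distance, Minimax rate, Order statistics, Window.

## 1 Introduction

A common way to estimate the upper boundary of a point cloud is to reduce the task to a univariate one. One selects the points whose abscissa lies in some set, forgets the abscissae, and applies extreme-value methods to the ordinates.

The idea goes back to the strip maxima of Geffroy (1964). Gijbels and Peng (2000) take a strip around the point of interest, and compare its maximum with an endpoint estimator of Pickands type. The high-order moment estimator of Girard, Guillou and Stupfler (2013), with a uniform kernel, uses the same data. In productivity analysis the selecting set is a half-line. This is so for the Free Disposal Hull (FDH) estimator of Deprins, Simar and Tulkens (1984), for the partial frontiers of Cazals, Florens and Simar (2002) and Aragon, Daouia and Thomas-Agnan (2005), and for the extreme-value estimators of Daouia, Florens and Simar (2010). In these papers the shape of the set is given. Here we optimize over the set as well as over the estimator.

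Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs whose common density vanishes above a curve $y=g(x)$ and satisfies

$$f(x,g(x)-t)=a(x)\,t^{\alpha(x)}\{1+O(t^\beta)\}\qquad\text{as } t\downarrow0. \tag{1.1}$$

Here $g'$, $a$ and $\alpha(\cdot)$ are Lipschitz, and $0<\beta\le1$. We estimate $g(0)$ and write $\alpha=\alpha(0)$. A *window* is a non-random Borel set $W$, and the estimator sees only the values $Y_i$ with $X_i\in W$. A *strip* is a window of the form $[-h,h]$. We obtain the following minimax rates.

| | best strip | best window |
|---|---|---|
| $\alpha>0$ | $n^{-\frac{1+\beta}{2+\alpha+2\beta}}$ | $n^{-\frac{1+\beta}{2+\alpha+2\beta}}$ |
| $\alpha=0$ | $n^{-1/2}$ | $(n\log n)^{-1/2}$ |
| $-1<\alpha<0$ | $n^{-\frac1{2+\alpha}}$ | $\{n(\log n)^{1+\alpha}\}^{-\frac2{4+3\alpha}}$ |

If $\beta=1$ and $\alpha(\cdot)$ is allowed to vary, our upper bounds in the first row carry an extra factor $(\log n)^{\alpha/(4+\alpha)}$. All other rates are exact. The procedures use the constants of the model, and we do not study adaptation.

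The last row shows that, when the density is infinite at the boundary, all the strip and half-line estimators above are beaten by a power of $n$ by another function of windowed order statistics. The reason is that a thin piece of the window produces a sharp peak in the density of the selected responses. Many well separated pieces produce many peaks, and together these locate the curve even when no single one can be detected. The first row shows that no such device can improve the power of $n$ when the density vanishes at the boundary.

Some entries of the table are familiar from other problems. For a frontier with positive slope, a half-line leads to a univariate endpoint problem with density exponent $\alpha+1$. The first two entries in the last column are the rates associated with that problem; see Hall (1982) and Woodroofe (1972). What is new in these two cases is that no window does better, and that no condition on the sign or smallness of the slope is needed. The rate $n^{-2/(4+\alpha)}$, which is the first row at $\beta=1$, appears up to a factor $n^{\varepsilon}$ in Gijbels and Peng. We show in Remark 3 that the slope of $g$ can prevent their estimator from reaching it, and we give estimators that correct for the slope. Hall, Nussbaum and Stern (1997) also project the data in a thin strip onto an axis. They concentrate on $\alpha>1$ and prove optimality in a range of settings, so we claim no novelty for the exponent when $\alpha>1$ and $\beta=1$.

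If the covariates themselves may be used and $\alpha<1$, the optimal rate is $n^{-2/(3+2\alpha)}$. See Härdle, Park and Tsybakov (1995), Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014). This is faster than the rates in the table, which therefore measure the cost of the univariate reduction. Finally, sets with structure at many scales are known to outperform intervals in one-bit estimation of a mean (Cai and Wei, 2024; Lau and Scarlett, 2026). In that problem it is the response that is reduced to one bit.

Section 2 describes the model and the estimators. Section 3 states the optimal rates and proves the upper bounds. The lower bounds are proved in Section 4.

## 2 Definition of the estimators

Fix $\alpha>-1$, $0<\beta\le1$, $L_\alpha\ge0$ and $L\ge1$, and put $\gamma=1+\alpha$. Let $\mathcal F$ be the class of densities on $\mathbb R^2$ that satisfy the following for $|x|\le1$.

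**Condition A.**

A1. $f(x,y)=0$ for $y\ge g(x)$. For $0<t\le1$,
$$f(x,g(x)-t)=a(x)t^{\alpha(x)}\{1+R(x,t)\},\qquad |R(x,t)|\le Lt^\beta .$$

A2. $|g|\le L$, $|g'|\le L$, and $g'$ is Lipschitz with constant $L$.

A3. $1/L\le a\le L$, and $a$ is Lipschitz with constant $L$.

A4. $\alpha(\cdot)>-1$ is Lipschitz with constant $L_\alpha$, and $\alpha(0)=\alpha$.

We assume that $L$ exceeds a constant depending on $\alpha$, so that $\mathcal F$ contains the densities of Section 4.

**Remark 1.** Gijbels and Peng allow any $\beta>0$, but let $a$ be a Lipschitz function of both $x$ and $y$. This contributes a relative remainder $O(t)$, so their model is of the form A1 with $\min(\beta,1)$ in place of $\beta$.

The letters $c$ and $C$ denote positive constants that depend only on the class and may change from line to line. Inequalities are meant for $n$ large, and all order symbols are uniform over $\mathcal F$.

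If $|x|\le h$ and $h^2\le t\le1$, then $|\alpha(x)-\alpha|\,|\log t|\le L_\alpha$. Hence there are constants $t_0,c_0,C_0>0$ such that, for small $h$, $|x|\le h$ and $h^2\le t\le t_0$,

$$c_0t^\gamma\le\int_{g(x)-t}^{g(x)}f(x,y)\,dy\le C_0t^\gamma,\qquad f(x,g(x)-t)\le C_0t^{\gamma-1}. \tag{2.1}$$

Given a window $W$, put $Z_i=Y_i$ if $X_i\in W$ and $Z_i=-\infty$ otherwise. An estimator is *based on $W$* if it is a function of the order statistics $Z_{n,1}\le\dots\le Z_{n,n}$.

### 2.1 Slope-corrected estimators in a strip

Let $\alpha>0$ and $W=[-h,h]$. Take $m=\lceil 4C_0(2L+2)^\gamma nh^{1+\gamma}\rceil$, and define

$$V_i=\frac{Z_{n,n-i+1}-Z_{n,n-m}}h\quad(1\le i\le m),\qquad \hat\mu_k=\binom{\gamma+k+1}{k}\frac1m\sum_{i=1}^mV_i^k .$$

Our first estimator is

$$\hat g_1=Z_{n,n-m}+h\,\frac{\hat\mu_1\hat\mu_2-\hat\mu_3}{2(\hat\mu_1^2-\hat\mu_2)}. \tag{2.2}$$

It is a moment estimator in the spirit of Dekkers, Einmahl and de Haan (1989), in which the slope is eliminated by Prony's method.

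Formula (2.2) contains the exact value of $\gamma$. Suppose that we know only that $1<\gamma_1\le\gamma\le\gamma_2$, and choose the constants in (2.1) to be valid on this range. For $\theta=(\gamma,\Delta,\tau)$ and $v\ge0$ let

$$S_\theta(v)=\int_{-1}^1(\Delta+\sqrt\tau\,u-v)_+^\gamma\,du\Big/\int_{-1}^1(\Delta+\sqrt\tau\,u)^\gamma\,du .$$

Put $\Theta=[\gamma_1,\gamma_2]\times[L+2,\Delta_1]\times[0,L^2]$, where $\Delta_1$ is a large constant. Let $\hat S$ be the empirical survival function of the $V_i$, and let $(\hat\gamma,\hat\Delta,\hat\tau)$ minimize $\sup_{0\le v\le1}|\hat S(v)-S_\theta(v)|$ over $\Theta$. Our second estimator is

$$\hat g_2=Z_{n,n-m}+h\hat\Delta .$$

Both estimators are set to zero when they are undefined.

### 2.2 The ruler estimator

Now let $\alpha\le0$, so that $0<\gamma\le1$. Put

$$\delta=\{n(\log n)^\gamma\}^{-\frac2{1+3\gamma}},\qquad h=\sqrt\delta, \tag{2.3}$$

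$$\varepsilon=\frac{\min(\beta,\gamma)}{20},\qquad J=4\Big\lfloor\frac\varepsilon4\log_2\frac1\delta\Big\rfloor,\qquad\lambda=\frac h{2J}.$$

Cut $[h/4,3h/4]$ into $J$ *cells* of length $\lambda$, numbered $1,\dots,J$ from right to left. For $0\le i\le J$ let

$$\rho_i=2^i\delta^{-\varepsilon}(\delta/\lambda)^\gamma,\qquad\nu_i=\rho_i\lambda .$$

The window will occupy a fraction of order $\rho_i$ of cell $i$. For $j\ge0$ let

$$w_j=2^j\delta,\qquad\pi_j=\frac1{(j+1)(j+2)},$$

and let $j^*$ be the largest $j$ with $w_j\le\pi_j\nu_0$.

In cell $i$ we place, for each $j\le j^*$, a number $N_{ij}=\lfloor\pi_j\nu_i/w_j\rfloor$ of intervals of length $w_j/\rho_i$, called *slots*. Since $\sum\pi_j=1$, all slots can be taken disjoint. In the middle of each such slot we put an interval of length $w_j$, called a *mark*. We add an *end mark* $[h-\nu_0,h]$ and a *central mark* $[-\nu_*,\nu_*]$, where $\nu_*=J\nu_J$. The *ruler* is the union of all the marks and of their mirror images about $0$.

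Let $\mathcal G$ be the finite set of affine functions $\ell$ with $\ell(0),\ell(h)\in\delta\mathbb Z$, $|\ell(0)|\le2L$ and slope in $[0,2L]$. Put $d(\ell,\ell')=\max_{0\le x\le h}|\ell(x)-\ell'(x)|$. For each pair with $d(\ell,\ell')\ge256L\delta$, Lemma 3.4 below gives an explicit rule, based on the ruler, that declares one of the two lines the winner. Let $D(\ell)$ be the largest distance from $\ell$ to a line that beats it, or $0$ if there is none. The *ruler estimator* is

$$\hat g_3=\hat\ell(0),\qquad\text{where }\hat\ell\text{ minimizes }D\text{ over }\mathcal G .$$

This way of turning tests into an estimator is due to Le Cam (1973) and Birgé (2006).

## 3 Main results

### 3.1 Optimal rates of convergence

Consider a family of windows. We call $r_n$ *attainable* if some windows $W_n$ in the family and some estimators based on them satisfy $\hat g-g(0)=O_p(r_n)$ uniformly over $\mathcal F$. We call $r_n$ a *lower bound* if, for some $c>0$,

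$$\liminf_{n\to\infty}\ \inf_W\ \inf_{\hat g}\ \sup_{f\in\mathcal F}P_f\{|\hat g-g(0)|\ge cr_n\}>0,$$

where $W$ runs over the family and $\hat g$ over the estimators based on $W$. A rate with both properties is *optimal*.

**Theorem 3.1.** *Assume Condition A.*

*(i) Let $\alpha>0$. Then $n^{-(1+\beta)/(2+\alpha+2\beta)}$ is a lower bound for the family of all windows. It is attainable with strips if $\beta<1$ or $L_\alpha=0$. Otherwise it is attainable with strips up to the factor $(\log n)^{\alpha/(4+\alpha)}$.*

*(ii) Let $-1<\alpha\le0$. The optimal rate for strips is $n^{-1/(2+\alpha)}$. The optimal rate for the family of all windows is $\{n(\log n)^{1+\alpha}\}^{-2/(4+3\alpha)}$.*

**Remark 2.** For $\alpha=-1/2$ the best strip gives $n^{-2/3}$, the best window gives $n^{-4/5}(\log n)^{-2/5}$, and the complete data give $n^{-1}$. As $\alpha\downarrow-1$ the three exponents tend to $1$, $2$ and $2$. For $\alpha<0$ an optimal window is necessarily complicated: by Theorem 4.3 (ii), it cannot be a union of $n^{|\alpha|/(4+3\alpha)}$ or fewer intervals. The ruler is designed for the asymptotic statement, and we make no claim about its behaviour in small samples.

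**Proof of Theorem 3.1.**
The lower bounds are Theorems 4.1 and 4.3. For the upper bounds in (i), apply Theorem 3.2 with $h=n^{-1/(2+\alpha+2\beta)}$, or with $h=(n\log^2n)^{-1/(4+\alpha)}$ if $\beta=1$ and $L_\alpha>0$.

For strips in (ii), use the maximum estimator of Gijbels and Peng with $h=n^{-1/(1+\gamma)}$. We have $Z_{n,n}\le g(0)+Lh$, and (2.1) gives, for fixed $K\ge1$,

$$P\{Z_{n,n}<g(0)-(L+K)h\}\le\exp(-2c_0K^\gamma).$$

The remaining upper bound is Theorem 3.3. □

### 3.2 Rate of convergence of the slope-corrected estimators

**Theorem 3.2.** *Assume Condition A with $\alpha>0$. If $h\to0$ and $nh^{2+\alpha}\to\infty$, then for $k=1,2$,*

$$\hat g_k-g(0)=O_p\big\{(nh^\alpha)^{-1/2}+h^{1+\beta}+L_\alpha h^2\log(1/h)\big\}.$$

**Remark 3.** The correction for the slope is needed. Let $g(x)=g(0)+x$, and let $f(x,y)=a\{g(x)-y\}$ near the boundary, with $a$ constant. For small $t\ge h$,

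$$P\{Z_1>g(0)-t\}=ah(t^2+h^2/3).$$

Let $m\to\infty$ be such that $T=\{m/(anh)\}^{1/2}\to0$ and $h/T\to0$. Then $D_k=g(0)-Z_{n,n-km}$ satisfies $D_k^2+h^2/3=kT^2\{1+O_p(m^{-1/2})\}$. The error of the Pickands-type estimator of Gijbels and Peng is therefore

$$\frac{D_2^2-D_1D_4}{D_1-2D_2+D_4}=\frac{1+o_p(1)}{12(3-2\sqrt2)}\,\frac{h^2}T+O_p\Big(\frac T{\sqrt m}\Big).$$

Their choice is $h=n^{-1/5-\eta}$ and $m=n^{2/5+\eta}$ with $\eta>0$ small. The first term then has order $n^{-1/5-3\eta}$ and dominates the second. This term is missing from Theorem 3.2 in the March 1999 version of their paper, which is the version we have used. For the same density, $\hat g_1$ and $\hat g_2$ attain $n^{-2/5}$.

**Proof of Theorem 3.2.**
By (2.1) and the choice of $m$, for $\Delta_1$ large enough,

$$P\{Z_1>g(0)-(L+2)h\}\le\frac m{2n},\qquad P\{Z_1>g(0)-\Delta_1h\}\ge\frac{2m}n .$$

Since $m\to\infty$, Chebyshev's inequality shows that $\Delta=\{g(0)-Z_{n,n-m}\}/h$ lies in $[L+2,\Delta_1]$ with probability tending to one. We condition on such a value of $\Delta$. The $V_i$ are then the ordered values of $m$ independent variables with survival function $G(v)/G(0)$, where $G(v)=P\{Z_1>g(0)-(\Delta-v)h\}$ is computed with $\Delta$ fixed.

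Put $\eta_n=h^\beta+L_\alpha h\log(1/h)$. For $x=hu$ with $|u|\le1$, the level $g(0)-(\Delta-v)h$ lies at depth $h\{\Delta-v+g'(0)u+O(h)\}$ below $g(x)$. Integrating A1, and using that $t\mapsto t_+^\gamma$ is locally Lipschitz, we get, uniformly in $v\ge0$,

$$G(v)=\frac{a(0)h^{1+\gamma}}\gamma\Big\{\int_{-1}^1(\Delta-v+g'(0)u)_+^\gamma\,du+O(\eta_n)\Big\}.$$

With $\theta=(\gamma,\Delta,g'(0)^2)$, the Dvoretzky–Kiefer–Wolfowitz inequality now gives

$$\sup_{v\ge0}|\hat S(v)-S_\theta(v)|=O_p(m^{-1/2}+\eta_n). \tag{3.1}$$

Since $g(0)=Z_{n,n-m}+h\Delta$ and $hm^{-1/2}\le C(nh^\alpha)^{-1/2}$, it suffices to show that both procedures recover $\Delta$ with the accuracy in (3.1).

For $\hat g_1$, put $\Delta_\pm=\Delta\pm|g'(0)|$ and

$$U_k=\frac{\Delta_+^{\gamma+k+1}-\Delta_-^{\gamma+k+1}}{\Delta_+-\Delta_-},$$

defined by continuity if $g'(0)=0$. A beta integral gives

$$\mu_k:=\binom{\gamma+k+1}k\int_0^\infty kv^{k-1}S_\theta(v)\,dv=\frac{U_k}{U_0}.$$

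From $U_{k+2}=2\Delta U_{k+1}-\Delta_+\Delta_-U_k$ and $U_1^2-U_0U_2=(\Delta_+\Delta_-)^{\gamma+1}$ we obtain

$$\mu_1\mu_2-\mu_3=2\Delta(\mu_1^2-\mu_2),\qquad\mu_1^2-\mu_2\ge c .$$

Both $\hat S$ and $S_\theta$ vanish beyond $\Delta_1+L$, so $\hat\mu_k-\mu_k$ has the order in (3.1). This proves the claim for $\hat g_1$.

For $\hat g_2$ it is enough to prove that

$$\sup_{0\le v\le1}|S_\theta(v)-S_{\theta'}(v)|\ge c\,|\theta-\theta'|\qquad(\theta,\theta'\in\Theta). \tag{3.2}$$

By the binomial series, the formula for $S_\theta(v)$ defines a positive analytic function of $(\theta,v)$ for $\theta\in\Theta$ and all $v<2$. For large $z$,

$$\log S_\theta(-z)=A(\theta)+\gamma\log z+\frac{\gamma\Delta}z+\frac{\gamma(\gamma-1)\tau/6-\gamma\Delta^2/2}{z^2}+\cdots,$$

where $A(\theta)$ is free of $z$, and the series in $1/z$ converges and may be differentiated in $\theta$. Because $\gamma>1$, the map from $\theta$ to the coefficients of $\log z$, $z^{-1}$ and $z^{-2}$ is injective and has a nonsingular Jacobian.

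By analytic continuation in $v$, it follows that $S_\theta=S_{\theta'}$ on $[0,1]$ only if $\theta=\theta'$, and that no derivative of $S_\theta$ in a nonzero direction of $\theta$ vanishes identically on $[0,1]$. As $\Theta$ is compact, a sequence of pairs violating (3.2) would contradict one of these two facts. □

### 3.3 Rate of convergence of the ruler estimator

**Theorem 3.3.** *Assume Condition A with $-1<\alpha\le0$, and let $\delta$ be as in (2.3). For all large $n$ and all $K\ge1$,*

$$\sup_{f\in\mathcal F}P_f\{|\hat g_3-g(0)|>K\delta\}\le C\exp(-cK^{\gamma}).$$

**Remark 4.** Each feature of the ruler has its own role. Marks of width $\delta$ give the final accuracy, and wider marks exclude larger errors. For an increasing curve, the peak of a mark stands on a background produced by the marks to its right. Doubling $\rho_i$ from one cell to the next makes all $J$ cells equally informative despite this background, and this yields the logarithmic gain.

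We first record some consequences of the definitions. Since $J\asymp\log n$,

$$nJ\lambda^{1-\gamma}\delta^{2\gamma}\asymp1,\qquad nJ\nu_0\delta^\gamma\asymp\delta^{-\varepsilon}. \tag{3.3}$$

Further, $j^*\le C\log n$ and $2^J\le\delta^{-\varepsilon}$. Hence

$$w_{j^*}\ge\frac{c\,\nu_0}{\log^2n},\qquad\frac{\nu_*}{w_{j^*}}\le\delta^{-2\varepsilon},\qquad\rho_J\le(2J)^\gamma\delta^{\gamma/2-2\varepsilon},\qquad\nu_*=\frac{h\rho_J}2=o(h). \tag{3.4}$$

Outside the central mark the ruler has total length at most $4\nu_J$.

Say that $f\in\mathcal F$ *fits* $\ell\in\mathcal G$ if $|g-\ell|\le4L\delta$ on $[-h,h]$.

**Lemma 3.4.** *Let $\ell,\ell'\in\mathcal G$ with $d=d(\ell,\ell')\ge256L\delta$. There is a rule based on the ruler such that, if $f$ fits one of the two lines, that line wins with probability at least $1-\exp\{-c(d/\delta)^\gamma\}$.*

**Proof of Lemma 3.4.**
Let $b$ be the larger of the two slopes. Note that $4L\delta\le d/64$ and $d\le6L$.

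*Case 1: $d>16b\nu_*$ and $|\ell(h)-\ell'(h)|\ge d/2$.* Label the lines so that $\ell(h)>\ell'(h)$. Let $\ell$ win if and only if $Z_{n,n}>\ell(h)-d/4$.

If $f$ fits $\ell'$, this event has probability zero. If $f$ fits $\ell$, then $g\ge\ell(h)-d/8$ on the end mark. By (2.1), each $Z_i$ then exceeds $\ell(h)-d/4$ with probability at least $c_0\nu_0\min(d/8,t_0)^\gamma\ge c\nu_0d^\gamma$. The claim follows, since $n\nu_0\delta^\gamma\to\infty$ by (3.3).

*Case 2: $d>16b\nu_*$ and $|\ell(h)-\ell'(h)|<d/2$.* Label the lines so that $\ell(0)=\ell'(0)+d$. The bound on the slopes gives $d\le4Lh$. Put $I=[\ell(0)-d/4,\ell(0)+d/4]$ and $p=2c_0\nu_*(d/8)^\gamma$. Let $\ell$ win if and only if at least $np/2$ of the $Z_i$ fall in $I$.

If $f$ fits $\ell$, then $|g-\ell(0)|\le d/8$ on the central mark, so $P(Z_1\in I)\ge p$. If $f$ fits $\ell'$, the central mark contributes nothing to this probability. For any $|x|\le h$, splitting $I$ at depth $d$ and using (2.1) gives $\int_If(x,y)\,dy\le2C_0d^\gamma$. So in that case

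$$P(Z_1\in I)\le8C_0\nu_Jd^\gamma\le p/4 .$$

By Chernoff's bound both error probabilities are at most $\exp(-cnp)$, and $np\ge(d/\delta)^\gamma$ by (3.3).

*Case 3: $d\le16b\nu_*$.* The slopes differ by at most $2d/h=o(b)$, so both lie in $[b/2,b]$. Put $r=d/16$ and $\omega=r/b$. Then $\delta\le\omega\le\nu_*$ and $4L\delta\le r/4$. Let $j$ be the largest index not exceeding $j^*$ with $w_j\le\omega$, and write $w=w_j$. By (3.4),

$$\omega/w\le\delta^{-2\varepsilon},\qquad\text{and}\qquad\omega/w<2\ \text{ if }j<j^*. \tag{3.5}$$

The affine function $\ell-\ell'$ has modulus at least $d/2$ at $h/4$ or at $3h/4$, and its slope is at most $2d/h$ in modulus. After relabelling, there is therefore a set $\mathcal I$ of $J/4$ cells on which $\ell-\ell'\ge d/4=4r$.

Consider a mark of width $w$ with centre $\xi$ in a cell $i\in\mathcal I$, and put

$$I_\xi=(\ell(\xi)-r,\ \ell(\xi)+r],\qquad I'_\xi=I_\xi+2r .$$

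We split the probabilities of these two intervals into the contribution of the mark itself and that of the rest of the ruler.

*The mark itself.* If $f$ fits $\ell$, then $|g-\ell(\xi)|\le3r/4$ on the mark. The mark then contributes nothing to $P(Z_1\in I'_\xi)$, and between $s$ and $Cs$ to $P(Z_1\in I_\xi)$, where

$$s=c_0w(r/4)^\gamma .$$

If $f$ fits $\ell'$, then $g\le\ell(\xi)-3r$ on the mark, which contributes to neither probability.

*The rest of the ruler.* Put $\zeta=\delta^{-2\varepsilon}\rho_J$, which tends to zero. Any other point $x$ of the ruler lies outside the slot of $\xi$, so

$$b|x-\xi|\ge\frac{bw}{2\rho_i}\ge\frac r{2\zeta}. \tag{3.6}$$

For $y\in I_\xi\cup I'_\xi$ we have $g(x)-y=b_0(x-\xi)+O(r)$, where $b_0\in[b/2,b]$ is the slope of the fitted line. Hence points $x<\xi$ contribute nothing. For $x>\xi$ the depth $g(x)-y$ lies between $b(x-\xi)/4$ and $Ch$. By (2.1), A1 and (3.6),

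$$f(x,y)\le C\{b(x-\xi)\}^{\gamma-1}\qquad(y\in I_\xi\cup I'_\xi),$$

$$|f(x,y)-f(x,y+2r)|\le C\{b(x-\xi)\}^{\gamma-1}(\zeta+h^\beta)\qquad(y\in I_\xi).$$

Take a slot to the right of $\xi$, in a cell $i'\le i$. The distance from $\xi$ to the mark of that slot is at least a quarter of the distance from $\xi$ to any point of the slot. So the integral of $(x-\xi)^{\gamma-1}$ over the mark is at most $4\rho_{i'}$ times its integral over the slot. Thus cell $i'$ contributes at most $4\rho_{i'}\lambda^\gamma/\gamma$, and the end mark contributes at most $\rho_0\lambda^\gamma$. Summing over $i'\le i$,

$$\int_{W\cap(\xi+w/2,\infty)}(x-\xi)^{\gamma-1}dx\le C\rho_i\lambda^\gamma .$$

Consequently the rest of the ruler contributes at most $CB_i$ to each of the two probabilities, and at most $CB_i(\zeta+h^\beta)$ to their difference, where

$$B_i=rb^{\gamma-1}\rho_i\lambda^\gamma=r^\gamma\omega^{1-\gamma}\rho_i\lambda^\gamma .$$

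By (3.5),

$$B_i/s\le C(\omega/w)(\delta/\omega)^\gamma\,2^i\delta^{-\varepsilon}\le C\delta^{-4\varepsilon}.$$

Moreover $\delta^{-4\varepsilon}(\zeta+h^\beta)\to0$ by (3.4), because $8\varepsilon<\gamma/2$ and $4\varepsilon<\beta/2$. The contribution to the difference is therefore $o(s)$.

*The test.* Define

$$\varphi(y)=\frac4J\sum_{i\in\mathcal I}\frac1{N_{ij}}\sum_\xi\big[\mathbf 1\{y\in I_\xi\}-\mathbf 1\{y\in I'_\xi\}\big],$$

where the inner sum runs over the marks of width $w$ in cell $i$. We have shown that $E\varphi(Z_1)\ge3s/4$ if $f$ fits $\ell$, and $E\varphi(Z_1)\le s/4$ if $f$ fits $\ell'$. Let $\ell$ win if and only if $n^{-1}\sum_k\varphi(Z_k)\ge s/2$.

By (3.6), all the intervals appearing in $\varphi$ are disjoint. Since $N_{ij}\ge\pi_j\nu_i/(2w)$, we obtain $|\varphi|\le\bar\varphi:=8w/(J\pi_j\nu_0)$ and

$$E\varphi^2(Z_1)\le\frac C{J^2}\sum_{i\in\mathcal I}\frac{s+B_i}{N_{ij}}\le Cs\bar\varphi+\frac{Cs\,\omega^{1-\gamma}}{J\pi_j\lambda^{1-\gamma}} .$$

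By Bernstein's inequality each error probability is at most $\exp(-c\Lambda)$, where, using (3.3),

$$\Lambda=\min\Big\{\frac{ns}{\bar\varphi},\ \frac{nsJ\pi_j\lambda^{1-\gamma}}{\omega^{1-\gamma}}\Big\}\asymp\Big(\frac r\delta\Big)^\gamma\min\Big\{\pi_j\delta^{-\varepsilon},\ \pi_j\Big(\frac w\delta\Big)^\gamma\Big(\frac w\omega\Big)^{1-\gamma}\Big\}.$$

The first entry of the last minimum tends to infinity. If $j<j^*$, the second entry is at least $\pi_j2^{j\gamma-1}\ge c$. If $j=j^*$, then by (3.4) and (3.5) it is at least

$$c(\log n)^{-5}\,\delta^{-\varepsilon\gamma-(1-\gamma)(\gamma/2-2\varepsilon)},$$

which also tends to infinity. Hence $\Lambda\ge c(d/\delta)^\gamma$. □

**Proof of Theorem 3.3.**
The ruler is symmetric, so replacing $f(x,y)$ by $f(-x,y)$ changes neither $g(0)$ nor the law of the $Z_i$. We may thus assume that $g'(0)\ge0$. Rounding the values of the tangent line at $0$ and at $h$ down to $\delta\mathbb Z$ gives a line $\ell_0\in\mathcal G$ that $f$ fits.

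Let $K\ge256L$. At most $8k$ lines of $\mathcal G$ are at distance $k\delta$ from $\ell_0$. By Lemma 3.4, outside an event of probability $\sum_{k\ge K}8k\exp(-ck^\gamma)$, the line $\ell_0$ beats every $\ell$ with $d(\ell,\ell_0)\ge K\delta$. Then $D(\ell_0)<K\delta\le D(\ell)$ for all such $\ell$. It follows that $d(\hat\ell,\ell_0)<K\delta$, and so $|\hat g_3-g(0)|\le(K+1)\delta$. Adjusting the constants completes the proof. □

## 4 Lower bounds

In this section $X$ is uniform on $[-1,1]$, so we may take $W\subset[-1,1]$. We write $q(t)=t^{\gamma-1}e^{-t}\mathbf 1\{t>0\}/\Gamma(\gamma)$ for the gamma density, $Q$ for its distribution function, and

$$M(z)=|W\cap(z,\infty)|$$

for the length of the part of $W$ to the right of $z$.

Given two conditional densities $f_0(y|x)$ and $f_1(y|x)$, put

$$p_k(y)=\int_Wf_k(y|x)\,dx,\qquad H^2(W)=\int(\sqrt{p_1}-\sqrt{p_0})^2dy .$$

The integrand is at most $(p_1-p_0)^2/(p_0+p_1)$, and hence at most $|p_1-p_0|$. By the Cauchy–Schwarz inequality, $H^2$ is subadditive over disjoint sets.

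The two laws of $Z_1$ have the same atom at $-\infty$. By Le Cam's inequality (Tsybakov, 2009, Section 2.4), the two error probabilities of any test between them, based on $Z_1,\dots,Z_n$, add up to at least $\frac12\{1-H^2(W)/4\}^{2n}$. To show that $\delta$ is a lower bound, it therefore suffices to find, for each $W$, two densities in $\mathcal F$ with

$$|g_1(0)-g_0(0)|=\delta,\qquad nH^2(W)\le C. \tag{4.1}$$

### 4.1 Density vanishing at the boundary

**Theorem 4.1.** *Let $\alpha>0$. Then $n^{-(1+\beta)/(2+\alpha+2\beta)}$ is a lower bound for the family of all windows. This remains true if $a$ and $\alpha(\cdot)$ are known constants and $g$ is known to be a straight line of slope one.*

The proof rests on the following inequality, in which the constant does not depend on the set $W$.

**Lemma 4.2.** *Let $\alpha>0$, and put*

$$U(z)=\int_W(x-z)_+^\alpha\,dx,\qquad\Phi_r(z)=\int_W(x-z)^{\alpha-1}\mathbf 1\{0<x-z<r\}\,dx .$$

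*Then $\int_{\{U>0\}}\Phi_T^2/U\,dz\le CT^\alpha$ for all $T>0$, where $C$ depends only on $\alpha$.*

**Proof of Lemma 4.2.**
Among subsets of $(z,\infty)$ of length $M(z)$, an interval starting at $z$ minimizes $U(z)$. So $U\ge M^\gamma/\gamma$. For every $r>0$,

$$\Phi_T\le\Phi_r+U/r\le r^\alpha/\alpha+U/r. \tag{4.2}$$

Taking $r=U^{1/\gamma}$ gives $\Phi_T/U\le CU^{-1/\gamma}\le C/M$.

For $\mu>0$ let $A_\mu=\{z:\mu<M(z)\le2\mu\}$. The part of $W$ to the right of $\inf A_\mu$ has length at most $2\mu$. By Fubini's theorem, for every $r>0$,

$$\int_{A_\mu}\Phi_r\,dz\le2\mu r^\alpha/\alpha .$$

If $\mu\ge T$, we use $\Phi_T\le T^\alpha/\alpha$ and $U\ge\mu^\gamma/\gamma$ on $A_\mu$ to get

$$\int_{A_\mu}\frac{\Phi_T^2}U\,dz\le CT^\alpha(T/\mu)^\alpha .$$

If $\mu<T$, we use (4.2) to write $\Phi_T^2/U\le C\Phi_r/\mu+\Phi_T/r$ on $A_\mu$. With $r=(\mu T^\alpha)^{1/\gamma}$ this gives

$$\int_{A_\mu}\frac{\Phi_T^2}U\,dz\le C\Big(r^\alpha+\frac{\mu T^\alpha}r\Big)\le CT^\alpha(\mu/T)^{\alpha/\gamma}.$$

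Summing over $\mu=2^iT$, $i\in\mathbb Z$, proves the lemma. □

**Proof of Theorem 4.1.**
Put $T=n^{-1/(2+\alpha+2\beta)}$ and $\delta=T^{1+\beta}$. Let $\chi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For $0\le\theta\le\delta$, let $X-Y$ be independent of $X$, with density

$$q_\theta(v)=q\{v+\theta\chi(v/T)\}\,\{1+\theta T^{-1}\chi'(v/T)\}.$$

This is a probability density, because $\delta/T\to0$ makes $v\mapsto v+\theta\chi(v/T)$ increasing. The boundary is $g_\theta(x)=x+\theta$, and the depth below it is $t=v+\theta$.

For $v\le T/4$ we have $q_\theta(v)=q(t)$. For $v>T/4$ we have $q_\theta(v)=q(t)\{1+O(\delta/T)\}$, with $\delta/T=T^\beta\le(4t)^\beta$. So all these densities belong to $\mathcal F$.

As $\alpha>0$, the function $q_\theta(v)$ is absolutely continuous in $\theta$, and

$$|\partial_\theta q_\theta(v)|\le Ct^{\alpha-1}\mathbf 1\{0<t<T\},\qquad q_\theta(v)\ge ct^\alpha\quad(0<t\le3).$$

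Let $p_\theta(y)=\int_Wq_\theta(x-y)\,dx$. Then $|\partial_\theta p_\theta(y)|\le C\Phi_T(y-\theta)$. Wherever $\Phi_T(y-\theta)>0$, all depths are at most $2+T$, so $p_\theta(y)\ge cU(y-\theta)$. For the pair $\theta=0$ and $\theta=\delta$, the Cauchy–Schwarz inequality and Lemma 4.2 give

$$H^2(W)\le\frac\delta4\int_0^\delta\!\!\int_{\{p_\theta>0\}}\frac{(\partial_\theta p_\theta)^2}{p_\theta}\,dy\,d\theta\le C\delta^2T^\alpha=\frac Cn .$$

This is (4.1). □

### 4.2 Density not vanishing at the boundary

**Theorem 4.3.** *Let $-1<\alpha\le0$.*

*(i) The rate $\{n(\log n)^{1+\alpha}\}^{-2/(4+3\alpha)}$ is a lower bound for the family of all windows.*

*(ii) If $\alpha<0$ and $k_n\ge1$, then $(nk_n)^{-1/(2+\alpha)}$ is a lower bound for unions of at most $k_n$ intervals.*

*(iii) If $\alpha=0$, then $n^{-1/2}$ is a lower bound for strips.*

**Proof of Theorem 4.3.**
In all three parts $f_k(y|x)=q\{g_k(x)-y\}$ and $g_0(x)=x$. Since $\gamma\le1$, both $q$ and $|q'(t)|=\{1+(1-\gamma)/t\}q(t)$ decrease on $(0,\infty)$.

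(i) Take $\delta$ and $h$ from (2.3), and let

$$g_1(x)=x+\delta(1-x^2/h^2)_+^2 .$$

This function satisfies A2, and $g_1'\ge1/2$. By subadditivity we may assume that $W\subset[-h,h]$.

Put $\kappa(x,y)=|f_1(y|x)-f_0(y|x)|$. This vanishes for $x-y\le-\delta$. It is at most $f_0+f_1$ for $|x-y|\le\delta$, and at most $\delta|q'(x-y)|$ for $x-y>\delta$. Hence

$$\int\kappa\,dx\le C\delta^\gamma,\qquad\int\kappa\,dy\le C\delta^\gamma,\qquad\int\kappa\,|x-y|^{1-\gamma}dy\le C\delta\Lambda_n, \tag{4.3}$$

where $\Lambda_n=1+(1-\gamma)\log n$. In particular $|p_1-p_0|\le C\delta^\gamma$ everywhere.

If $|W|\le\delta$, then $H^2(W)\le C\delta^{1+\gamma}\le C/n$. Otherwise let $i^*$ be the first integer with $2^{i^*}\delta\ge|W|$, so that $1\le i^*\le C\log n$. Choose $\xi_{-1}>\xi_0>\dots>\xi_{i^*}$ in $[-h,h]$ with $M(\xi_i)=\min(2^i\delta,|W|)$. Put $W_0=W\cap(\xi_0,\infty)$ and, for $1\le i\le i^*$,

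$$W_i=W\cap(\xi_i,\xi_{i-1}],\qquad s_i=\xi_{i-2}-\xi_i .$$

Then $|W_i|\le2^i\delta$, $s_i\ge\delta/2$ and $\sum s_i\le4h$.

Suppose that $x\in W_i$ with $i\ge1$, that $y\ge-1$, and that $\kappa(x,y)>0$. Then $y<g_1(x)$. The set $W\cap(\xi_{i-1},\xi_{i-2}]$ has length $2^{i-2}\delta$. As $g_1$ is increasing, each of its points $x'$ satisfies $0<g_1(x')-y\le3s_i+|x-y|$. Therefore

$$p_1(y)\ge c\,2^i\delta\,(s_i+|x-y|)^{\gamma-1}. \tag{4.4}$$

For $y\ge-1$ we use the bound

$$\frac{(p_1-p_0)^2}{p_0+p_1}\le\int_{W_0}\kappa\,dx+\frac{C\delta^\gamma}{p_0+p_1}\sum_{i=1}^{i^*}\int_{W_i}\kappa\,dx .$$

For $y<-1$ we have $|p_1-p_0|\le C\delta p_0$, and this range contributes at most $C\delta^2$. Integrating in $y$, we get from (4.3), (4.4) and Hölder's inequality

$$\begin{aligned}H^2(W)&\le C\delta^{1+\gamma}+C\delta^\gamma\sum_{i=1}^{i^*}\big(\delta^\gamma s_i^{1-\gamma}+\delta\Lambda_n\big)\\&\le C\delta^{2\gamma}h^{1-\gamma}(\log n)^\gamma+C\delta^{1+\gamma}\Lambda_n\log n .\end{aligned}$$

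The first term equals $C/n$ by (2.3). The second has the same order if $\gamma=1$, and smaller order if $\gamma<1$. This proves (4.1).

(ii) Let $\delta=(nk_n)^{-1/(1+\gamma)}$ and $g_1(x)=x+\delta$. By subadditivity it suffices to prove $H^2(W)\le C\delta^{1+\gamma}$ for a single interval $W$, of length $w\le2$. If $w\le\delta$, this follows from $\int|p_1-p_0|\le Cw\delta^\gamma$.

Let $w>\delta$, and let $t$ be the right endpoint of $W$ minus $y$. Then

$$p_0=Q(t)-Q(t-w),\qquad p_1-p_0=\psi(t)-\psi(t-w),$$

where $\psi(t)=Q(t+\delta)-Q(t)$ vanishes for $t\le-\delta$ and is at most $C\delta\max(t,\delta)^{\gamma-1}$.

The range $t\le\delta$ contributes at most $C\delta^{1+\gamma}$ to $\int|p_1-p_0|$. For $\delta<t\le2w$ we have $p_0\ge ct^\gamma\ge c\max(t-w,\delta)^\gamma$. As $\gamma<1$, this range contributes to $H^2(W)$ at most

$$C\int_{-\delta}^\infty\frac{\psi(t)^2}{\max(t,\delta)^\gamma}\,dt\le C\delta^{1+\gamma}.$$

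For $t>2w$ we have $|p_1-p_0|\le C\delta(1+1/t)p_0$ and $p_0\le wq(t/2)$. This range contributes at most $C\delta^2w^{\gamma-1}\le C\delta^{1+\gamma}$.

(iii) Let $\delta=n^{-1/2}$ and $W=[-h,h]$ with $h\le1$. If $h\le4\delta$, take $g_1(x)=x+\delta$, which gives $H^2(W)\le Ch\delta\le C\delta^2$.

If $h>4\delta$, rotate the line about the upper corner of the strip by taking $g_1(x)=x+\delta(1-x/h)$. For $y<h$,

$$p_0(y)=\int_{\max(y,-h)}^he^{y-v}dv,\qquad p_1(y)=\frac1{1-\delta/h}\int_{\max(y,\,2\delta-h)}^he^{y-v}dv,$$

and both functions vanish for $y\ge h$. On $[-h,h)$ we have $p_1/p_0=1+O(\delta/h)$, and $\int_{-h}^hp_0\le2h^2$. For $y<-h$ we have $p_1/p_0=1+O(\delta)$, because $|g_1-g_0|\le2\delta$ on $W$. Hence $H^2(W)\le C\delta^2$, which is (4.1). □
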